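# Polygonal descent paths under concave constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear objective and $m$ concave constraints in $n$ variables, we show that every feasible descent path can be replaced by a polygonal one with the same endpoints, whose number of segments is bounded in terms of $m$ alone. No constraint qualification is needed. Between a given feasible point and points close to it, $n$ segments suffice, and this is best possible. Globally, the polygon can be found in a piecewise linear restriction of the problem that uses $O(m^n)$ affine cuts for fixed $n$. This order is optimal for every $n\ge2$. The worst case number of segments is $\Theta(m^2)$ in the plane; for $n\ge 3$ our bounds on it do not match.

**Keywords:** concave constraints, reverse convex programming, descent paths, link distance

**2020 MSC Classification:** 90C30, 90C26, 52A35

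## 1 Introduction

A constraint $C_i(x)\ge0$ is called concave if the function $C_i$ is convex. Such constraints need no constraint qualification (Arrow et al. [2]), and Neumaier & Schichl [10] showed that their multipliers may be omitted from the nontriviality assertion of the Karush-John conditions. Both facts have the same source. Replacing each concave constraint by one linearization shrinks the feasible set but keeps every direction of first order descent. Under concave constraints alone, such descent therefore takes place along a straight line.

One line and one linearization per constraint do not suffice to leave every nonoptimal Kuhn-Tucker point, or to follow a descent path over a long distance. We ask how many are needed to capture *all* descent. Even finiteness is not obvious, since the feasible set may narrow to cusps at which successive linearization jams.

The geometry of these feasible sets has been studied from other angles. Hillestad & Jacobsen [6] showed that their convex hull is a polytope in the compact case. Kovalev [8] bounded the number of their components by $\sum_{k\le n}\binom mk$. Lawrence & Morris [9] and Keller & Perles [7] studied isolated points and coverings by flats. In the plane, $m\ge3$ disjoint compact convex sets can be enclosed in nonoverlapping polygons with at most $6m-9$ sides in total (Edelsbrunner et al. [4]). Overlapping bounded open convex sets in the plane can be replaced by polygons with the same Venn diagram and a factorial number of vertices (Bukh & Jeffs [3]). The complexity of the common exterior of convex polygons is bounded in terms of their number of sides (Aronov & Sharir [1]). We know of no earlier bound for monotone paths among overlapping convex sets of arbitrary shape.

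We treat linear objectives and obtain the following worst case numbers.

| | cuts (generalized linearizations) | segments |
|---|---|---|
| $n=2$ | $\Theta(m^2)$ | $\Theta(m^2)$ |
| fixed $n\ge3$ | $\Theta(m^n)$ | $\Omega(m^n)$ and $O(m^{n(n-1)})$ |
| unrestricted $n$, $m\ge6$ | between $3^{\lfloor m/3\rfloor}$ and $m2^{m+2}$ | between $3^{\lfloor m/3\rfloor}$ and $2^{m(m+2)}$ |

Locally, the worst case number of segments is exactly $n$. It follows that, on a bounded feasible set, every feasible point is joined to a local minimizer by a descent polygon obeying the upper bounds of the table.

## 2 Known results

We consider the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & C(x)\ge0,\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is linear (possibly zero) and $C:\mathbb R^n\to\mathbb R^m$ has convex components. Differentiability is not assumed. We write

$$K_i=\{x\mid C_i(x)<0\},\qquad S=\mathbb R^n\setminus\bigcup_iK_i,\qquad K_I=\bigcap_{i\in I}K_i,$$

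and use the last notation also for other families of sets. The upper bounds use only that the $K_i$ are open and convex.

A **descent path** is a continuous path in $S$ along which $f$ is nonincreasing. A **descent polygon** is a descent path consisting of finitely many segments. For $f=0$, these are just the feasible paths and polygons.

A **cut** for constraint $i$ is an affine function, possibly constant, that is negative on $K_i$. Every linearization of $C_i$ is a cut. Nonempty finite sets $L_i$ of cuts define the **restriction**

$$S'=\Big\{x\ \Big|\ \max_{\ell\in L_i}\ell(x)\ge0\ \text{ for } i=1,\dots,m\Big\}\subseteq S\tag{2}$$

with $\sum_i|L_i|$ cuts. It is the complement of the union of the sets

$$K_i'=\{x\mid \ell(x)<0\text{ for all }\ell\in L_i\}\supseteq K_i .$$

Sets given by finitely many strict affine inequalities are called **open polyhedra**.

We need three standard tools, and include their short proofs. The first is a form of the Dubovitskii-Milyutin separation theorem. Its use for enclosing convex sets in polyhedra with the same intersection pattern is folklore.

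**2.1 Lemma. (Separation)**
*Let $D_1,\dots,D_k\subseteq\mathbb R^n$ be open convex sets with empty intersection. Then there are affine functions $\ell_i$, negative on $D_i$, that are nowhere all negative. If the $D_i$ are cones, each $\ell_i$ can be taken linear or constant.*

*Proof.* Let $D=\bigcap_{i>1}D_i$. Take $\ell_1=0$ if $D_1$ is empty, and otherwise $\ell_1=-1$ if $D$ is empty. In the remaining case, separate $D_1$ from $D$ so that $\ell_1<0$ on $D_1$ and $\ell_1\ge0$ on $D$. For cones, a linear function does this. Now replace $D_1$ by $\{\ell_1<0\}$ and treat the other indices in turn. □

The second is the Mayer-Vietoris induction familiar from the topological Helly theorem. Homology has integer coefficients; see Hatcher [5]. Homological arguments were applied to complements of unions of convex sets already in [9].

**2.2 Lemma.**
*Let $K_i\subseteq K_i'$ $(i=1,\dots,m)$ be open polyhedra in a finite-dimensional affine space $E$, and let $q\ge0$. If*

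$$H_{q+|I|-1}(E\setminus K_I,\;E\setminus K_I')=0\quad\text{for all nonempty } I,$$

*then $H_q\big(E\setminus\bigcup K_i,\;E\setminus\bigcup K'_i\big)=0$.*

*Proof.* We use induction on $m$, for all $q$ at once. The case $m=1$ is trivial. Put $A=E\setminus\bigcup_{i<m}K_i$ and $B=E\setminus K_m$, and define $A',B'$ likewise. These sets are subcomplexes of one triangulation of $E$, so the sequence

$$H_{q+1}(A\cup B,A'\cup B')\to H_q(A\cap B,A'\cap B')\to H_q(A,A')\oplus H_q(B,B')$$

is exact. The right term vanishes by induction. So does the left term, by induction applied to the $m-1$ pairs $K_i\cap K_m\subseteq K_i'\cap K_m'$. □

The third describes the complement of a single polyhedron. Let $V$ be the direction space of $E$, and write $\ell^0$ for the linear part of $\ell$. A nonempty open polyhedron $\{x\in E\mid \ell(x)<0\text{ for }\ell\in L\}$ has the **recession cone** $\{v\in V\mid\ell^0(v)\le0\text{ for }\ell\in L\}$.

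**2.3 Lemma.**
*Let $K\subseteq K'$ be nonempty open polyhedra in $E$, with recession cones $R\subseteq R'$. Then*

$$H_q(E\setminus K,E\setminus K')\cong H_q(V\setminus R,V\setminus R')\quad\text{for all }q .$$

*The set $V\setminus R$ is contractible if $R$ is not a subspace. It is homotopy equivalent to a $(c-1)$-sphere if $R$ is a subspace of codimension $c\ge1$.*

*Proof.* Place the origin in $K$ and let $\mu$ be the gauge of $K$, so that $K=\{\mu<1\}$ and $R=\{\mu=0\}$. Radial motion from $x$ to $x/\min(1,\mu(x))$ is a deformation retraction of $V\setminus R$ onto $V\setminus K$. The same holds for $K'$, and the five lemma gives the isomorphism. If $r\in R$ and $-r\notin R$, then $V\setminus R$ is star-shaped about $-r$. The subspace case is clear. □

## 3 Descent near a feasible point

**3.1 Theorem. (Local polygonal descent)**
*Let $\widehat x\in S$ and $\varepsilon>0$. Then every $x\in S$ sufficiently close to $\widehat x$ is joined to $\widehat x$ by a polygon in $S$ with at most $n$ segments, which stays within distance $\varepsilon$ of $\widehat x$ and along which $f$ is monotone.*

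Thus $\widehat x$ fails to be a local minimizer of (1) exactly when $f$ can be reduced along arbitrarily short descent polygons with at most $n$ segments. For differentiable $C$, the Kuhn-Tucker conditions test only polygons with one segment.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $\widehat x=0$. After decreasing $\varepsilon$, we may discard each $K_i$ whose closure does not contain $0$. Since $f$ may be replaced by $-f$, it suffices to treat points with $f(x)\le0$. If $f\ne0$, we introduce the auxiliary set $K_0=\{f<0\}$, which is not removed from $S$. Let $M$ be the set of indices now present.

For $i\in M$, let $D_i=\bigcup_{\lambda>0}\lambda K_i$. This is an open convex cone. Since $0$ lies in the closure of $K_i$, every $v\in D_i$ satisfies $\alpha v\in K_i$ for all small $\alpha>0$. Hence $K_I=\emptyset$ implies $D_I=\emptyset$.

For each $I\subseteq M$ with $K_I=\emptyset$, apply Lemma 2.1 to the cones $D_i$ $(i\in I)$. Collect all functions obtained for the index $i$ in a set $L_i$. For $i\ne0$, add to $L_i$ a nonzero linear cut, which exists because $0\notin K_i$. If $f\ne0$, add $f$ to $L_0$. The cones $K_i'=\{\ell<0\text{ for all }\ell\in L_i\}$ contain the $K_i$ and satisfy

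$$K_I'\ne\emptyset\quad\Rightarrow\quad K_I\ne\emptyset.\tag{3}$$

Let $Z$ be the union of the kernels of the nonconstant functions in the $L_i$. It is a finite union of hyperplanes through $0$. By induction within these hyperplanes, there is an $\eta\in(0,\varepsilon)$ such that the assertion holds, with at most $n-1$ segments, for all points of $S\cap Z$ of norm less than $\eta$.

Now let $x\in S\setminus Z$ with $f(x)\le0$, and put $I=\{i\in M\mid x\in K_i'\}$. If $f\ne0$, then $f(x)<0$ and hence $0\in I$. So if $I$ is empty, then $f=0$, and the segment from $x$ to $0$ is feasible because the $K'_i$ are cones.

Otherwise, use (3) to fix a point $w\in K_I$, and fix a nonconstant $\ell\in\bigcup_{i\in I}L_i$. Both choices depend only on $I$, for which there are finitely many possibilities. Consider the ray

$$x(\alpha)=x+\alpha(x-w),\qquad\alpha\ge0 .$$

For small $x$ we have $\ell(x-w)\ge|\ell(w)|/2>0$, and also $f(x-w)>0$ if $f\ne0$. Since $\ell(x)<0$, the ray meets $Z$, for the first time at some $\alpha^*\le2|\ell(x)|/|\ell(w)|$. Hence $x^*=x(\alpha^*)$ has norm less than $\eta$ if $x$ is small enough.

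We check that the segment $[x,x^*]$ is feasible. It misses $K_i$ for $i\in I\setminus\{0\}$, since $x\notin K_i$ lies between $w\in K_i$ and $x(\alpha)$ (cf. [7, Observation 2.2]). For $i\notin I$, some cut in $L_i$ is nonnegative at $x$, and it remains so until $Z$ is reached.

Finally, $f$ is nondecreasing from $x$ to $x^*$, and $f(x^*)\le0$ because $\ker f\subseteq Z$ when $f\ne0$. Appending the polygon from $x^*$ to $0$ completes the induction. □

**3.2 Example.** The number $n$ cannot be reduced. Consider

$$\begin{array}{ll}\min & x_n\\ \text{s.t.} & x_j^2\pm x_{j+1}\ge0\quad(j=1,\dots,n-1).\end{array}$$

The origin is not a local minimizer. At a feasible point with $x_j=\dots=x_n=0$, there are active constraints with gradients $\pm e_{j+1},\dots,\pm e_n$. A feasible segment starting there therefore keeps $x_{j+1},\dots,x_n$ equal to zero. After $s$ segments from the origin we still have $x_{s+1}=\dots=x_n=0$, so $n$ segments are needed to reduce the objective.

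## 4 Global descent with finitely many cuts

Put

$$T(m,n)=\sum_{k=1}^{n}(4k+4)\binom mk .$$

Then $T(m,n)=O(m^n)$ for fixed $n$, and $T(m,n)\le8\sum_kk\binom mk= m2^{m+2}$ for all $n$.

**4.1 Theorem. (Finite linearization)**
*If problem (1) has a descent path from $a$ to $b$, then some restriction (2) with at most $T(m,n)$ cuts contains a descent polygon from $a$ to $b$.*

The bound depends neither on the shape of the constraints nor on the given path. The idea is to choose the cuts so that no component of a level set of $f$ is split, and none that the path has to cross is lost.

*Proof.* **Reduction to polyhedra.** Let $\gamma:[0,1]\to S$ be the given path. Let $s^*$ be the supremum of all $s$ for which a descent polygon leads from $a$ to $\gamma(s)$. Theorem 3.1, applied at $\gamma(s^*)$, shows that the supremum is attained and equals $1$. So there is a descent polygon $\pi$ from $a$ to $b$.

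For each $i$ and each segment of $\pi$, choose a cut for constraint $i$ that is nonnegative on the segment. Replace $K_i$ by the open polyhedron on which these cuts are negative. Then $\pi$ remains feasible, and cuts for the new sets are cuts for the old ones. We may therefore assume that every $K_i$ is an open polyhedron, although we have no bound on its number of defining functions.

**Choice of the cuts.** For each $i$, put into $L_i$ one cut that is nonnegative at $a$ and one that is nonnegative at $b$. Then $a,b\in S'$. For every index set $I$ with $1\le k=|I|\le n$, we add at most $4k+2$ further cuts, as follows. The total is then at most $T(m,n)$.

If $K_I=\emptyset$, add the $k$ cuts given by Lemma 2.1. Then $K_I'=\emptyset$.

Suppose that $K_I\ne\emptyset$. If $f\ne0$, then $f(K_I)$ is an open interval $(\alpha,\beta)$. If $\alpha$ is finite, apply Lemma 2.1 to the $K_i$ $(i\in I)$ together with $\{f<\alpha\}$, and add the $k$ resulting cuts. They force $f\ge\alpha$ on $K_I'$, hence $f>\alpha$, since $K_I'$ is open. Treat $\beta$ in the same way. In all cases, at most $2k$ cuts ensure that

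$$f(K_I')=f(K_I).\tag{4}$$

Still assuming $K_I\ne\emptyset$, let $V=\ker f$, let $G$ be the set of defining functions of the $K_i$ $(i\in I)$, and put

$$R=\{v\in V\mid\ell^0(v)\le0\text{ for all }\ell\in G\}.$$

Let $R'\supseteq R$ be the corresponding cone for the final set $\bigcup_{i\in I}L_i$. We select at most $2k+2$ members of $G$, and add each to the set $L_i$ of a constraint it comes from. There are three cases.

(i) *$R$ is not a subspace.* Choose $r\in R$ and $\ell\in G$ with $\ell^0(r)<0$, and select $\ell$. Then $r\in R'$ and $-r\notin R'$, so $R'$ is not a subspace either.

(ii) *$R$ is a subspace of codimension $c\le k+1$ in $V$.* By the Lemma of Farkas, the forms $\ell^0|_V$ $(\ell\in G)$ generate the annihilator of $R$ as a cone. Select $c$ of them that form a basis. By Carathéodory's theorem, the negative of their sum is a nonnegative combination of at most $c$ of the forms; select these as well. Then $R'=R$.

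(iii) *$R$ is a subspace of codimension $c\ge k+2$ in $V$.* Select $k+2$ members whose linear parts are independent on $V$. Then $R'$ is either not a subspace, or a subspace of codimension at least $k+2$.

In cases (i) and (iii), Lemma 2.3 shows that $V\setminus R$ and $V\setminus R'$ are nonempty and have no reduced homology in degrees up to $k$. Hence in all three cases

$$H_q(V\setminus R,V\setminus R')=0\quad\text{for }q\le k.\tag{5}$$

**Comparison of level sets.** For $f(b)\le t\le f(a)$, put $E_t=\{x\mid f(x)=t\}$, $S_t=S\cap E_t$ and $S_t'=S'\cap E_t$. For nonempty $I$ we claim that

$$H_q(E_t\setminus K_I,E_t\setminus K_I')=0\qquad\text{if }\ q\le|I|\le n\ \text{ or }\ q>\dim V.\tag{6}$$

For $q>\dim V$ this holds by dimension. Let $q\le|I|\le n$. If $K_I$ misses $E_t$, then so does $K_I'$ by (4), and (6) is trivial. Otherwise $R$ and $R'$ are the recession cones of $K_I\cap E_t$ and $K_I'\cap E_t$, and (6) follows from (5) and Lemma 2.3.

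Since $\dim V\le n$, (6) covers $q=|I|$ for every $I$. Lemma 2.2 gives $H_1(S_t,S_t')=0$. Thus each component of $S_t$ contains at most one component of $S_t'$. Each component of $S_t'$ is a connected finite union of closed convex polyhedra, hence polygonally connected. This proves the theorem if $f(a)=f(b)$.

Now let $f(a)>f(b)$. Then $\dim V=n-1$, so (6) also covers $q=|I|-1$ for every $I$, and $H_0(S_t,S_t')=0$. Thus each component of $S_t$ contains exactly one component of $S_t'$. Since $f$ is monotone along $\pi$, the set $\pi\cap E_t$ is connected. Let $\Gamma_t$ be the component of $S_t$ containing it. Then $\Gamma_t'=\Gamma_t\cap S'$ is nonempty and polygonally connected.

**Passage between levels.** Let $\mathcal P$ be a finite family of closed convex polyhedra with union $S$. Choose it to include the segments of $\pi$ and a subfamily with union $S'$. A *chain* is a sequence $P_0,\dots,P_r$ in $\mathcal P$, with $r\ge1$, such that $P_0$ is a segment of $\pi$ and $P_r\subseteq S'$. Its *range* is

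$$\bigcap_{j=1}^r f(P_{j-1}\cap P_j).$$

Linear images of closed polyhedra are closed. So the ranges are closed intervals, and only finitely many different ones occur.

If $t$ lies in the range of a chain, then consecutive sets $P_j\cap E_t$ meet. Hence $P_r\cap E_t$ is a nonempty subset of $\Gamma_t'$. Conversely, every $t\in[f(b),f(a)]$ lies in some range. Indeed, $\Gamma_t$ is connected, meets both $\pi$ and $S'$, and is a finite union of closed sets $P\cap E_t$ with $P\in\mathcal P$.

Subdividing at the endpoints of all ranges gives $f(a)=t_0>\dots>t_s=f(b)$ such that each $[t_j,t_{j-1}]$ lies in the range of a single chain. The last polyhedron of that chain contains a segment from $\Gamma'_{t_{j-1}}$ to $\Gamma'_{t_j}$. Join these segments to each other, and to $a\in\Gamma'_{t_0}$ and $b\in\Gamma'_{t_s}$, by polygons within the sets $\Gamma'_{t_j}$. The result is a descent polygon in $S'$. □

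**4.2 Corollary. (Number of segments)**
*If problem (1) has a descent path from $a$ to $b$, then it has a descent polygon from $a$ to $b$ with at most $2^{m(m+2)}$ segments. For fixed $n\ge2$, there is one with $O(m^{n(n-1)})$ segments.*

*Proof.* Take $S'$ from Theorem 4.1 and write $T=T(m,n)$. Choosing one cut from each $L_i$ in all possible ways represents $S'$ as a union of

$$N=\prod_i|L_i|\le(T/m)^m\le2^{m(m+2)}$$

closed convex sets. Follow a descent polygon in $S'$. Among the sets containing the current point, take one whose last visit by the polygon is latest, and go straight to that last point. The sets are closed and finite in number, so this makes progress until the end is reached, and no set is used twice. We obtain a descent polygon in $S'$ with at most $N$ segments and no greater length. This proves the first assertion.

By compactness, it also follows that there is a shortest descent polygon from $a$ to $b$ in $S'$. We count its bends. The sign patterns of the cuts divide $\mathbb R^n$ into convex *cells*, and $S'$ is a union of cells. Between two of its points in the same cell, the shortest polygon is straight. So each cell contains at most two bends.

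Near a bend, $S'$ is not convex, since otherwise a chord would shorten the polygon. Hence some $K_i'$ is locally neither empty nor a halfspace. The bend therefore lies in a face of dimension at most $n-2$ of the closure of $K_i'$. It remains to count the cells in such faces, which we do by the usual insertion argument for arrangements.

Consider a closed convex polyhedron $Q\subseteq\mathbb R^d$ given by $p\ge1$ inequalities. Let $\nu_d(p,h)$ be the largest possible number of pieces into which the sign patterns of at most $h$ hyperplanes divide its relatively open faces of dimension at most $d-2$. Then $\nu_1=0$. For $d\ge2$ we have $\nu_d(p,0)=O(p^{d-1})$. Indeed, a face of positive dimension is determined by at most $d-1$ active inequalities, and a vertex is an endpoint of the intersection of $Q$ with a line determined by $d-1$ of them.

When a new hyperplane $H$ splits a piece, it splits it into three. The middle part is a piece of a face of dimension at most $d-3$ of $Q\cap H$. Hence

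$$\nu_d(p,h)\le\nu_d(p,h-1)+2\nu_{d-1}(p,h-1),$$

and induction gives $\nu_d(p,h)=O\big(p(p+h)^{d-2}\big)$. The number of bends is thus at most

$$2\sum_i\nu_n(|L_i|,T)=O(T^{n-1})=O(m^{n(n-1)}).\qquad\square$$

Taking $f=0$, we see that the same bounds hold for the link diameter of every path component of the complement of $m$ open convex sets.

**4.3 Corollary.**
*Let $a\in S$, and suppose that $\{x\in S\mid f(x)\le f(a)\}$ is bounded. Then a descent polygon obeying the bounds of Corollary 4.2 leads from $a$ to a local minimizer of (1).*

*Proof.* By Corollary 4.2, the endpoints of descent paths from $a$ are the endpoints of descent polygons from $a$ with a bounded number of segments. They therefore form a compact set. Let $\widehat x$ minimize $f$ on this set. If $\widehat x$ were not a local minimizer of (1), Theorem 3.1 would extend the path to a lower point. □

Neither assumption on (1) can simply be dropped. The unit circle is defined by one concave and one convex constraint and contains no segment. For the objectives $\pm\|x\|^2$, an arc of this circle is a descent path that no descent polygon can replace.

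## 5 A lower bound

We now construct a feasible set with many bottlenecks. Each can be passed in only one direction, and these directions are all different.

**5.1 Theorem. (Lower bound for cuts and segments)**
*For all $n,k\ge2$ there is a problem (1) with $m=nk$ infinitely differentiable concave constraints, and there are points $a,b$ joined by a descent path, such that*

(i) *every feasible polygon from $a$ to $b$ has at least $k^n$ segments;*

(ii) *every restriction containing a path from $a$ to $b$ has at least $k^n$ cuts.*

*Proof.* Let $0<\varepsilon\le1/(20k)$. For $J=(j_1,\dots,j_n)\in\{0,\dots,k-1\}^n$, put

$$\sigma_g(J)=\sum_{q=1}^g j_q\varepsilon^{q-1}\quad(g=0,\dots,n),\qquad t_J=\sigma_n(J).$$

Summing a geometric series gives

$$0\le t_J-\sigma_g(J)\le\varepsilon^{g-1}/10\qquad(g=1,\dots,n).\tag{7}$$

Consequently, if $J$ and $J'$ differ among their first $g$ entries, then

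$$|\sigma_g(J)-\sigma_g(J')|\ge\tfrac9{10}\,\varepsilon^{g-1}.\tag{8}$$

In particular, the $t_J$ are distinct. Let $A_g$ be the set of values of $\sigma_g$. Fix a smooth function $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. For $j=0,\dots,k-1$ and $g=2,\dots,n$, define

$$h_{1j}(t)=\frac{t^2}n+(t-j)^2-t^2,$$

$$h_{gj}(t)=\frac{t^2}n+\sum_{\sigma\in A_{g-1}}\chi\Big(\frac{t-\sigma}{\varepsilon^{g-2}}\Big)\Big((t-\sigma-j\varepsilon^{g-1})^2-(t-\sigma)^2\Big).$$

By (8), the terms of the sum have disjoint supports. With $s=(t-\sigma)/\varepsilon^{g-2}$, a term equals

$$\varepsilon^{2(g-2)}\chi(s)\,(j^2\varepsilon^2-2j\varepsilon s).$$

Its second derivative with respect to $t$ is $O(k\varepsilon)$, with a constant depending only on $\chi$. We fix $\varepsilon$ so small that all $h_{gj}$ are convex.

By (7) and (8), for $t$ near $t_J$ the factor $\chi$ equals $1$ for $\sigma=\sigma_{g-1}(J)$ and $0$ for all other $\sigma\in A_{g-1}$. The sum over $g$ therefore telescopes:

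$$\sum_{g=1}^nh_{gj_g}(t)=(t-t_J)^2\qquad\text{for $t$ near }t_J.\tag{9}$$

The left side is convex, so its local minimum at $t_J$ is global. Hence

$$\sum_{g=1}^nh_{gj_g}(t)\ge0\qquad\text{for all }t\text{ and all }J.\tag{10}$$

We use the variables $x=(t,u_1,\dots,u_{n-1})$ and abbreviate $u_n=-u_1-\dots-u_{n-1}$. The problem is

$$\begin{array}{ll}\min&-t\\ \text{s.t.}&C_{gj}(x):=u_g+h_{gj}(t)\ge0\quad(g=1,\dots,n;\ j=0,\dots,k-1).\end{array}$$

By (10), the path given by $u_g(t)=-\min_jh_{gj}(t)$ for $g<n$ and $-1\le t\le k$ is feasible. It is a descent path, and we let $a,b$ be its endpoints.

For $t=t_J$, the $n$ functions $C_{gj_g}$ have sum zero by (9). They therefore all vanish at any feasible point with $t=t_J$. So there is exactly one such point $x_J$, and every feasible path from $a$ to $b$ passes through it.

Let $v\ne0$ be the direction of a feasible segment starting at $x_J$. Then $C_{gj_g}'(x_J)v\ge0$ for all $g$. By (9) these numbers have sum zero, so all of them vanish. Thus the $t$-component of $v$ is nonzero, and along the segment

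$$\frac{du_1}{dt}=\theta_J:=-h_{1j_1}'(t_J)=2j_1-\frac{2t_J}{n}.$$

The numbers $\theta_J$ are distinct. Indeed, $\theta_J=\theta_{J'}$ means $t_J-t_{J'}=n(j_1-j_1')$. By (7) we have $|t_J-t_{J'}|\le|j_1-j_1'|+\frac1{10}$. Since $n\ge2$, this forces $j_1=j_1'$, hence $t_J=t_{J'}$ and $J=J'$. So no feasible segment contains two of the $k^n$ points $x_J$, which proves (i).

A restriction as in (ii) contains every $x_J$. It therefore has a cut for the constraint $C_{1j_1}\ge0$ that is nonnegative at $x_J$. The point $x_J$ lies on the smooth boundary of $\{C_{1j_1}<0\}$, so this cut is a positive multiple of the linearization of $C_{1j_1}$ at $x_J$. Its gradient is thus proportional to $(-\theta_J,1,0,\dots,0)$. Different $J$ require different cuts, which proves (ii). □

Since constraints may be repeated, the choice $k=\lfloor m/n\rfloor$ shows that the order $m^n$ in Theorem 4.1 is optimal for every fixed $n\ge2$. It also shows that the order $m^2$ in Corollary 4.2 is optimal for $n=2$. The choice $k=3$, $n=\lfloor m/3\rfloor$ shows that, with unrestricted dimension, the worst case number of cuts is $2^{\Theta(m)}$.

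For $n\ge3$ we have not determined the order of the number of segments. It remains open whether $O(m^n)$ segments always suffice.
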